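# How Finely Must a Subfile Be Split? The Splitting Number of Rate-Optimal D2D Coded Caching

Claude

*Autonomous unpublished manuscript*

**Abstract.** The device-to-device (D2D) coded caching scheme of Ji, Caire and Molisch stores each subfile at $t$ of the $K$ users and cuts it into $t$ packets. Zhang, Caire and Ji showed that user grouping can lower these further-splitting factors at the same rate. We ask how small the largest factor can be over all rate-optimal schemes with equal-size packets and one-shot XOR delivery, grouped or not.

For fixed $K-t\ge5$ and all sufficiently large $K$, four packets per subfile suffice, and four cannot be lowered in general. If also $6\mid t$, no further splitting is needed. In this regime we determine the minimum subpacketization asymptotically for seven of the twelve residues of $t$ modulo 12, and within a factor of two for the others.

For fixed $t$ and all sufficiently large $K$, the problem is rigid. If $t\ge5$ is odd, some subfile must have at least $t$ packets. If $K$ and $t$ are even, the optimum is $t/2$, and only the two-group design of Zhang, Caire and Ji attains it. The thresholds on $K$ are not explicit.

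## I. Introduction

### A. Background: D2D Coded Caching

Consider $K$ users, a library of $N$ files, and a cache of size $M$ files at each user, with $t=KM/N$ an integer. The scheme of Ji, Caire and Molisch (JCM) [1] serves any demands without a server at rate $(K-t)/t$. For $N\ge K$, this rate is optimal under uncoded placement and one-shot delivery [4].

As in the shared-link scheme of Maddah-Ali and Niesen [2], a file consists of $\binom Kt$ subfiles. JCM then cuts each subfile into $t$ packets, so that the $t+1$ members of a multicast group can take turns transmitting. Its subpacketization is $F_{\rm JCM}=t\binom Kt$.

### B. Finite-Length Results at the Optimal Rate

*1) Placement delivery arrays.* Wang et al. [5] introduced D2D placement delivery arrays (DPDAs). They found the minimum subpacketization at the JCM rate for $t\in\{1,K-2,K-1\}$, and for $t=2$ with $K$ even. Further DPDAs were obtained from combinatorial designs in [6].

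*2) Packet types.* The packet type (PT) framework of Zhang, Caire and Ji [3] groups the users and gives each subfile type its own further-splitting (FS) factor. The largest FS factors in its three main designs are:

- $(K-t-1)!!$, when $K$ and $t$ are even and $t\ge K/2$;
- $t/2$, when $K$ and $t$ are even;
- $t$, in a design that only excludes subfiles.

The first two subpacketization bounds of [3] are derived from this largest factor. A sequel [7] treats odd $K$ and even $t$ with packets of unequal sizes, which lie outside our model.

### C. Main Idea of this Paper

The factors above come from particular groupings and transmitter selections. We ask whether they reflect anything intrinsic.

**Question 1.** *What is the least $\sigma$ such that the optimal rate is achievable with at most $\sigma$ packets in every subfile?*

**Question 2.** *Is user grouping merely a convenient way to make $\sigma$ small, or is it forced?*

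Both answers come from studying the excluded subfiles. When $K-t$ is fixed, we scatter them so that almost every multicast group contains only a few transmitters. A Steiner system would do this, but it exists only under divisibility conditions at every prime up to $K-t$. We remove all conditions beyond the primes 2 and 3 by lowering the traffic in a sparse family of multicast groups.

When $t$ is fixed, scattering is impossible. If all FS factors are below $t$, Ramsey's theorem makes the excluded subfiles cluster inside large sets of users. These sets then act as user groups.

### D. Summary of Contributions

- For fixed $K-t\ge5$ and large $K$, we replace the factor $(K-t-1)!!$ by 1, 2 or 4, with no parity assumption. Converses show that each of these values is optimal for infinitely many $K$.
- For fixed $t$ and large $K$, we determine $\sigma$ unless $t$ is even and $K$ is odd. In that case we prove $2t/3\le\sigma\le t$.

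The constructions use the decomposition theorems of Keevash [8], [10] and of Glock, Kühn, Lo and Osthus [9]. The converse for odd $t$ uses Siegel's theorem [12].

### E. Organization and Notation

Section II states the problem and Section III the results. Section IV proves two structural lemmas. Sections V and VI prove the theorems, and Section VII concludes.

Throughout, $2\le t\le K-2$ and $s=K-t$, which is $\bar t$ in [3]. We write $S-u$ and $T+v$ for deleting and adding one element, and $H^c=[K]\setminus H$. For a function $w$ on users, $w(T)=\sum_{u\in T}w(u)$. A $k$-$(K,r,\lambda)$ *design* is a family of $r$-subsets of $[K]$, called blocks, covering every $k$-set exactly $\lambda$ times. It is a *Steiner system* if $\lambda=1$.

## II. Problem Statement

### A. Rate-Optimal Schemes

A *label* is a $t$-set $T$ of users. A *multicast group* is a $(t+1)$-set $S$.

**Definition 1.** A *scheme* is a nonzero function $\alpha:\binom{[K]}t\to\mathbb Z_{\ge0}$ with two properties.

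- **(C1)** For every $S$, the number $h(S)=\frac1t\sum_{u\in S}\alpha(S-u)$ is an integer, and $x_S(u)=h(S)-\alpha(S-u)$ is nonnegative for all $u\in S$.
- **(C2)** The *load* $\sum_{T\ni u}\alpha(T)$ is the same for all users $u$.

Each file is cut into $F=\sum_T\alpha(T)$ packets of equal size. Subfile $T$ consists of $\alpha(T)$ packets and is cached by the users in $T$. It is *excluded* if $\alpha(T)=0$. Condition (C2) is the memory constraint. The definitions give
$$\sum_{u\in S}x_S(u)=h(S),\qquad \alpha(S-v)=\sum_{u\in S-v}x_S(u).\tag{1}$$
In group $S$, user $u$ sends $x_S(u)$ XORs, each containing one new packet for every other member. By (1), every member receives exactly its missing subfile.

For every set $U$ of $t+j$ users, double counting gives
$$t\sum_{S\subseteq U}h(S)=j\sum_{T\subseteq U}\alpha(T).\tag{2}$$
Taking $U=[K]$ shows that the rate is $s/t$. Taking $U=[K]-v$ shows that (C2) holds if and only if $\sum_{S\not\ni v}h(S)$ is independent of $v$.

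**Remark 1.** Definition 1 includes all PT designs of [3]. It also includes every DPDA at the JCM rate. Indeed, by [5, Theorem 3], each packet of such an array is cached $t$ times and each message serves $t$ users. The sender and receivers of a message therefore form a multicast group, and (1) follows.

**Definition 2.** The *splitting number* and the *minimum subpacketization* are
$$\sigma(K,t)=\min_\alpha\max_T\alpha(T),\qquad F^*(K,t)=\min_\alpha\sum_T\alpha(T),$$
where $\alpha$ ranges over schemes. The JCM scheme gives $\sigma\le t$.

### B. Two Quick Examples

**Example 1.** Let $(K,t)=(9,6)$. Exclude the complements of the 12 lines of the affine plane of order 3, and put $\alpha=1$ elsewhere. Each pair of users lies on one line, so each multicast group contains one excluded label and has $h=1$. This gives $F=72$, compared with 270 for the PT example in [3] and 504 for JCM. The same rule turns any $(s-1)$-$(K,s,1)$ design into a scheme with $\alpha\le1$. ◊

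**Example 2.** Let $(K,t)=(24,6)$, and take the 759 blocks of the Witt $5$-$(24,8,1)$ design. Put $\alpha(T)=0$ if $T$ lies in a block, and $\alpha(T)=1$ otherwise. A 7-set meets at most one block in six or more points. Since $759(8+28\cdot16)=\binom{24}7$, it meets exactly one. Thus $h(S)=0$ if $S$ lies in a block, and $h(S)=1$ otherwise. Here $F=113344$, compared with 294888 for the two-group design of [3]. ◊

## III. Main Results

Table I compares the results with [3].

**Table I.** Largest FS factor, for sufficiently large $K$.

| Regime | General designs of [3] | This paper |
|---|---|---|
| $s\ge5$ fixed, $6\mid t$ | $(s-1)!!$ for even $s$ | $\sigma=1$ |
| $s\ge5$ fixed, $t$ even | $(s-1)!!$ for even $s$ | $\sigma\le2$ |
| $s\ge5$ fixed, $t$ odd | not covered | $\sigma\in\{2,4\}$ |
| $t$ fixed and even, $K$ even | $t/2$ | $\sigma=t/2$, attained uniquely |
| $t\ge5$ fixed and odd | $t$ | $\sigma=t$ |

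**Theorem 1 (Large Memory).** *Fix $s\ge5$. For all sufficiently large $K$, with $t=K-s$,*
$$\sigma(K,t)\le\begin{cases}1,&\gcd(t,6)=6,\\2,&\gcd(t,6)\in\{2,3\},\\4,&\gcd(t,6)=1.\end{cases}\tag{3}$$
*Equality holds in each of the following cases:*

- *(a) $3\mid t$;*
- *(b) $t\equiv4\pmod6$, and $t+1$ has a prime factor at most $s$;*
- *(c) $t\equiv7\pmod{12}$.*

*If $t+1$ has no prime factor at most $s$, then $\sigma=1$. If $t$ is odd, then $\sigma\in\{2,4\}$. In all cases,*
$$\Big(1-\frac sK\Big)\,\sigma\binom Kt\le F^*(K,t)\le\sigma\binom Kt.\tag{4}$$

The proof is in Section V. The theorem has two consequences.

1. *An absolute constant.* For large $K$, we have $F^*/F_{\rm JCM}\le4/t$. For $s=6,8,10$ and even $K$, the bounds $15/t$, $105/t$ and $945/t$ of [3] all improve to $2/t$. The designs of [3] keep the advantage of being explicit and valid for every even $K\ge2s$.
2. *Exclusion can replace splitting.* If $6\mid t$, every retained subfile is a single packet. Then $F^*$ is smaller than the shared-link value $\binom Kt$, and asymptotic to it.

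**Theorem 2 (Small Memory).** *Fix $t\ge2$. The following hold for all sufficiently large $K$.*

- *(a) If $t\ge5$ is odd, then $\sigma(K,t)=t$.*
- *(b) If $\binom{K-2}2=3\binom X2$ for some positive integer $X$, then $\sigma(K,3)=2$. Otherwise $\sigma(K,3)=3$.*
- *(c) If $t$ is even, every scheme with $\max\alpha<2t/3$ has the form*
$$\alpha(T)=\min\{|T\cap Q|,\,|T\setminus Q|\},\qquad |Q|=K/2.$$
*Hence $\sigma=t/2$ for even $K$, and $2t/3\le\sigma\le t$ for odd $K$.*

The proof is in Section VI. We note three points.

1. *Grouping is forced.* The scheme in (c) is the design of [3, Theorem 2]. No grouping is assumed, and both parity assumptions of that theorem are necessary for a largest factor of $t/2$.
2. *An arithmetic exception.* The condition in (b) is the Pell equation $(2K-5)^2-3(2X-1)^2=-2$, with solutions $K=5,12,38,135,\dots$
3. *Scope.* Theorem 2 concerns the largest FS factor and does not determine $F^*$. Example 2 shows that the assumption of large $K$ cannot be dropped.

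## IV. Structure of Rate-Optimal Schemes

**Lemma 1.** *Every scheme has $F\ge\binom{K-1}{t-1}\max\alpha$. If $\max\alpha<t$, then $h(S)=\max_{u\in S}\alpha(S-u)$ for all $S$.*

*Proof.* Write $F(U)=\sum_{T\subseteq U}\alpha(T)$. Let $|U|=n\ge t$ and $v\notin U$. For $T\subseteq U$, (C1) gives
$$\sum_{j\in T}\alpha(T-j+v)=t\,h(T+v)-\alpha(T)\ge(t-1)\alpha(T).$$
Summing over $T$ yields $(n-t+1)\big(F(U+v)-F(U)\big)\ge(t-1)F(U)$. Thus $F(U)/\binom{|U|-1}{t-1}$ does not decrease as $U$ grows. Start from a label that maximizes $\alpha$ and grow it to $[K]$.

For the second claim, let $c=\max_u\alpha(S-u)<t$. Then $c\le h(S)\le c(t+1)/t<c+1$. ∎

Since $\binom{K-1}{t-1}=(1-s/K)\binom Kt$, this proves (4).

**Definition 3.** A *null group* is a maximal set $H$ of at least $t$ users such that every label inside $H$ is excluded.

**Lemma 2.** *Let $H$ be a null group.*

1. *There is a weight function $w=w_H:[K]\to\mathbb Z_{\ge0}$, vanishing exactly on $H$, such that $\alpha(R+v)=w(v)$ for every $(t-1)$-set $R\subseteq H$ and every $v\notin R$.*
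2. *Any other null group shares at most $t-2$ users with $H$. Also $|H^c|\ge K/t$.*
3. *The deficit $\xi(T)=w(T)-\alpha(T)$ is nonnegative. If $\xi(T)=0$, then $\xi(T')=0$ whenever $T'\setminus H\subseteq T\setminus H$.*

*Proof.* Let $T\subseteq H$ and $v\notin H$. By (1), only $v$ transmits in $T+v$, so $\alpha(T-j+v)=h(T+v)$ for all $j\in T$. Exchanging users of $H$ one at a time shows that $\alpha(R+v)$ is independent of $R$. It is positive because $H$ is maximal. This proves part 1 and the intersection bound. Every packet is cached by a user outside $H$, and every load is $tF/K$. Hence $|H^c|\ge K/t$.

For part 3, consider a group $S$ and put $E=S\setminus H$, $e=|E|$ and $y=w(S)-h(S)$. Then
$$x_S(u)=w(u)+\xi(S-u)-y\qquad(u\in S).\tag{5}$$
Sum (5) over $E$ and subtract the result from $h(S)$ to get
$$\sum_{j\in S\cap H}x_S(j)+\sum_{u\in E}\xi(S-u)=(e-1)y.\tag{6}$$

We induct on $e=|T\setminus H|$. Part 1 covers $e\le1$. For $e\ge2$, take $j\in H\setminus T$ and $S=T+j$. By induction and (6), $y\ge0$. By (5), $\xi(T)=y+x_S(j)\ge0$.

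If $\xi(T)=0$, then $y=0$. Now (5) and (6) give $\xi(S-u)=0$ for every $u\in S$. So any user of $T$ can be exchanged for a user of $H$ while the deficit stays zero. Repeated exchanges reach every $T'$ in the statement. ∎

Call a set $E\subseteq H^c$ with $|E|\le t$ *tight for $H$* if $\alpha(T)=w(E)$ for some label $T$ with $T\setminus H=E$. By Lemma 2, the equality then holds for all such labels. Subsets of tight sets are tight, and so are singletons.

**Remark 2.** The intersection bound says that the retained labels are the bases of a paving matroid, by the standard description of such matroids through their hyperplanes [11]. We use no matroid theory below.

## V. Design and Converse for Theorem 1

It is convenient to pass to complements. Let $r=s-1$. For an $s$-set $A$ and an $r$-set $B$, write $\alpha[A]=\alpha(A^c)$ and $h[B]=h(B^c)$. For a function $\nu$ on $s$-sets, put $\partial\nu(B)=\sum_{A\supset B}\nu(A)$. This sum has $t+1$ terms. Condition (C1) says that $\partial\alpha=th$ with $h$ integral, and that $\alpha[A]\le h[B]$ for $B\subset A$.

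Call an integer function $L$ on $r$-sets *divisible* if $s-|I|$ divides $\sum_{B\supseteq I}L(B)$ whenever $|I|\le r$. Every $\partial\nu$ with $\nu$ integral is divisible.

### A. Tools from Design Theory

**Fact 1** ([8]). Fix $r>k\ge1$ and $\lambda\ge1$. A $k$-$(K,r,\lambda)$ design exists for all large $K$ such that
$$\binom{r-i}{k-i}\ \Big|\ \lambda\binom{K-i}{k-i}\qquad(0\le i<k).\tag{7}$$

**Fact 2** (special case of [10, Theorem 7.6]). Fix $r\ge j\ge2$ and $D$, and let $K$ be large. Let $\mathcal O$ be a family of $j$-subsets of $[K]$, with every $(j-1)$-set in at most $D$ members. Call a set *free* if it contains no member of $\mathcal O$. Let $L\ge0$ be divisible, with support exactly the free $r$-sets. Suppose the free $(r+1)$-sets have weights $\theta_A\in[1/(DK),D/K]$ such that
$$\sum_{A\supset B}\theta_A=(1\pm D/K)\,L(B)\quad\text{for all }B.$$
Then $L=\partial\nu$ for some integer function $\nu\ge0$.

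To read Fact 2 off the cited theorem, use the trivial partition, the complete $r$-graph on $r+1$ vertices, and the complex of injections with free image. The weights give the regularity hypothesis. The extendability hypothesis holds because each new vertex of a bounded configuration has only $O(1)$ forbidden positions.

We also need designs whose blocks overlap very little.

**Lemma 3.** *For all large $K$ satisfying (7), the design in Fact 1 can be chosen so that:*

- *(P1) any two blocks share at most $k$ points;*
- *(P2) no $(k+2)$-set meets three blocks in at least $k+1$ points each.*

Designs with (P1) are known as super-simple. The proof is in Appendix A.

### B. General Design

Let $\epsilon=1$ if $2\mid t$, and $\epsilon=2$ otherwise. Let $\kappa=1$ if $3\mid t$, and $\kappa=2$ otherwise. The right side of (3) is $\epsilon\kappa$.

*Step 1: Choose the groups with reduced traffic.* Put $k=s-5+\kappa\ge1$. Choose $1\le\lambda\le(s!)^2$ with
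$$\lambda\equiv\kappa\binom{K-k}{r-k}\pmod{(s!)^2}.$$
For $0\le i\le k$,
$$\lambda\frac{\binom{K-i}{k-i}}{\binom{r-i}{k-i}}-\kappa\binom{K-i}{r-i}=\left(\lambda-\kappa\binom{K-k}{r-k}\right)\frac{\binom{K-i}{k-i}}{\binom{r-i}{k-i}}\in s!\,\mathbb Z.\tag{8}$$
In particular (7) holds. Let $\mathcal G$ be a design from Lemma 3. There are finitely many choices of $(k,\lambda)$, so one threshold on $K$ serves for all.

Call an $(r-1)$-subset of a block a *ridge*. Every $(r-2)$-set lies in at most $2\lambda$ ridges. For $B\notin\mathcal G$, let $d(B)$ be the number of ridges in $B$. Each of them lies in a unique block, and these blocks are distinct.

We have $d(B)\le\kappa$. For $\kappa=1$, two such blocks would share $r-2=k+1$ points, contrary to (P1). For $\kappa=2$, we have $r=k+2$ and (P2) applies.

*Step 2: Check divisibility.* By (P1), an $s$-set $A$ contains at most one block. Let $\chi(A)\in\{0,1\}$ count these blocks, and define
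$$L=\epsilon\,(\kappa+t\,1_{\mathcal G}-\partial\chi).$$
Then $L(B)=\epsilon(\kappa-1)$ on blocks and $L(B)=\epsilon(\kappa-d(B))$ elsewhere. So $L\ge0$.

We also have $L=\epsilon t(1_{\mathcal G}-\kappa)+\epsilon\,\partial(\kappa-\chi)$, so it suffices to check that the first term is divisible. For $|I|\le k$, this follows from (8). For $|I|>k$, we have $s-|I|\le4-\kappa$, and every positive integer up to $4-\kappa$ divides $\epsilon t$.

*Step 3: Decompose $L$.* If $\kappa=1$, let $\mathcal O$ be the family of ridges. If $\kappa=2$, let $\mathcal O=\{B\notin\mathcal G:d(B)=2\}$. In the second case, $I+v\in\mathcal O$ requires a ridge $I-u+v$ with $u\in I$. So each $(r-1)$-set $I$ lies in at most $2\lambda r$ members. In both cases the free $r$-sets are the support of $L$.

For a free $s$-set $A$, put $\theta_A=\min_{B\subset A}L(B)/K$, which lies in $[1/K,4/K]$. Fix a free $B$. For all but $O(1)$ users $v$, no ridge inside $B+v$ contains $v$. For such $v$, each set $B-u+v$ is a non-block whose only possible ridge is $B-u$. Hence $L(B-u+v)\ge L(B)$, so $B+v$ is free and has weight $L(B)/K$.

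It follows that $\sum_{A\supset B}\theta_A=(1-O(1/K))L(B)$. Fact 2 gives an integer $\nu\ge0$ with $\partial\nu=L$.

*Step 4: Define the scheme.* Put
$$\alpha[A]=\epsilon\big(\kappa-\chi(A)\big)-\nu(A).$$
Then $\partial\alpha=th$ with $h=\epsilon(\kappa-1_{\mathcal G})$. For $B\subset A$ we have $\chi(A)\ge1_{\mathcal G}(B)$, and hence $\alpha[A]\le h[B]$. So all $x_S(u)$ are nonnegative, and (1) gives $\alpha\ge0$.

All users lie in equally many blocks, since $k\ge1$. Therefore $\sum_{B\ni v}h[B]$ is independent of $v$, which is (C2). Finally $\alpha\le\epsilon\kappa$, proving (3).

*The Steiner case.* Suppose $t+1$ has no prime factor at most $s$. The identity $(t+1)\binom{t+j}{j-1}=j\binom{t+j}j$ gives $j\mid\binom{t+j}{j-1}$ for all $j\le s$. These are the conditions (7) for an $(s-1)$-$(K,s,1)$ design. Example 1 then gives $\sigma=1$.

### C. Converse

We consider $\max\alpha=1,2,3$ in turn. By Lemma 1, $h\le\max\alpha$. By Lemma 2, every null group misses at least two users.

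**Claim 1.** *If $\alpha\le1$, then $t$ is even. If also $t\equiv4\pmod6$, then $t+1$ has no prime factor at most $s$.*

*Proof.* A group with $h=1$ contains exactly one excluded label, so a null group exists. Let $H$ be any null group, and take distinct $u,v\notin H$.

For every $(t-1)$-set $R\subseteq H$, we have $\alpha(R+u)=\alpha(R+v)=1$. Hence $R$ has exactly one $(t-2)$-subset $P$ with $\alpha(P+u+v)=0$. Inside a $t$-subset of $H$, the complements of these sets $P$ form a perfect matching, so $t$ is even. Inside a $(t+1)$-subset of $H$, they would form a Steiner triple system. This is impossible if $t+1\equiv5\pmod6$.

So for $t\equiv4\pmod6$, all null groups have size $t$, and $h=1$ everywhere. Suppose a prime $p\le s$ divides $t+1$. Then (2) with $j=p$ gives $p\mid\binom{t+p}{p-1}$. But $\binom{t+p}{p-1}\equiv1\pmod p$. ∎

**Claim 2.** *If $t\equiv7\pmod{12}$, then no scheme has $\alpha\le2$.*

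*Proof.* Suppose one does. By (2),
$$j\ \Big|\sum_{S\subseteq U}h(S)\qquad\text{whenever }|U|=t+j,\ j\in\{2,3,4\}.\tag{9}$$

Let $H$ be a null group, $T\subseteq H$, and $u,v\notin H$ distinct. If $w(u)=2$, the sum in (9) for $U=T+u+v$ is $2t+2+w(v)$, so $w(v)=2$. Thus $w$ is constant on $H^c$. Call $H$ *light* if this constant is 1.

Every null group with more than $t$ users is light. Otherwise, $t+1$ of its users together with $u,v$ would give the sum $2\binom{t+3}2-2$, which is not divisible by 3.

For a light $H$, every pair $\{u,v\}\subseteq H^c$ is tight. Otherwise $\alpha\le1$ inside $T+u+v$, and the sum in (9) is the odd number $t+2$. Consequently, if $|S\setminus H|=2$, the transmitters in $S$ are exactly the users of $S\setminus H$.

It follows that two light groups $H,H'$ share at most $t-4$ users. If they shared more, we could form $S$ from $t-3$ common users, two users of $H\setminus H'$ and two of $H'\setminus H$. Its transmitter set would equal both $S\setminus H$ and $S\setminus H'$.

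Next, every $(t+4)$-set $U$ contains a group with $h=0$. Suppose not. Each $S\subseteq U$ with $h(S)=1$ contains a unique excluded label $T$. The null group of $T$ is light and meets $U$ only in $T$. So all four groups between $T$ and $U$ have $h=1$, and the groups with $h=1$ come in fours. Since $\binom{t+4}3$ is odd, the sum in (9) is $2\binom{t+4}3\equiv2\pmod4$, a contradiction.

In particular, there is a light group $H$ with more than $t$ users. There are two cases.

- If $|H^c|\ge4$, form $U$ from $t$ users of $H$ and four outside it. Then $t+1$ users of $U$ lie in another light group. That group shares at least $t-3$ users with $H$, which is impossible.
- If $|H^c|\le3$, the same intersection bound shows that $H$ is the only light group. Then $h(S)=\min\{2,|S\setminus H|\}$. So $\sum_{S\not\ni v}h(S)$ is larger for $v\in H$ than for $v\notin H$, contrary to (C2). ∎

**Claim 3.** *If $t$ is odd, $s\ge5$ and $K$ is large, then no scheme has $\max\alpha=3$.*

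*Proof.* Suppose one does. Call a set $C$ of at most $r$ users *low* if $h[B]\le2$ for all $B\supseteq C$. A *core* is a minimal low set. We make three observations.

(i) Cores have at least two users. By (C2), the mean of $h[B]$ over $B\ni v$ equals the overall mean. By (2) and Lemma 1, this is at least $3(t+1)/K>2$.

(ii) If $h[B]=3$, there are at most three users $v$ such that $J+v$ is low for some $J\subseteq B$. Indeed, each such $v$ lies outside $B$ and has $\alpha[B+v]\le2$, so it transmits in $B^c$. In particular, a set that is not low has at most three low extensions by one user.

(iii) Every $(r-1)$-set $I$ has a low extension. By (2), the sum of the $t+2$ numbers $h[I+v]$ is even, so they cannot all be 3.

Choose a uniformly random set $W$ of users, of a large size depending only on $s$. With probability $1-O(1/K)$, it has two properties:

- $W$ contains no core. By (ii), there are only $O(K^{i-1})$ cores of size $i$.
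- No user $v$ extends two distinct subsets $J,J'\subseteq W$ of equal size to cores. To see this, reveal some $z\in J'\setminus J$ last. By (ii), $J$ allows at most three choices of $v$, and $J'-z+v$ then allows at most three choices of $z$.

Fix such a $W$. By Ramsey's theorem, it contains an $r$-set $B$ such that, for each $i<r$, either all or none of the $i$-subsets of $B$ extend by one user to a core. Since $B$ contains no core, $h[B]=3$. By (i) and (iii), "all" occurs for some $1\le i\le r-1$. This gives $\binom ri\ge4$ distinct extending users, contrary to (ii). ∎

Claims 1 and 3 give $\sigma\in\{2,4\}$ for odd $t$. Claim 1 gives equality in cases (a) and (b), and Claim 2 then gives case (c). This completes the proof of Theorem 1.

## VI. Proof of Theorem 2

Fix $t$, let $K$ be large, and let $\alpha$ be a scheme with
$$\max\alpha<t\ \text{ if $t$ is odd},\qquad\max\alpha<2t/3\ \text{ if $t$ is even}.\tag{10}$$
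By Lemma 1, $h<t$. We show that $\alpha$ is a two-group design and then impose the memory constraint.

### A. Large Null Groups

Fix $n_1=n_1(t)$ large enough for the applications of Ramsey's theorem [14] below. Call a null group *large* if it has at least $n_1$ users.

There is $n_2=n_2(t)$ such that any $n_2$ users include $n_1$ on whose labels $\alpha$ is a constant $c$. By (C1), $t\mid(t+1)c$, so $c=0$. Hence fewer than $n_2$ users lie in no large null group. Since $|H^c|\ge K/t\ge n_2$, there are at least two large null groups.

**Lemma 4.** *Let $H$ be large, and let $E$ be a minimal non-tight set for $H$. Then*
$$|E|-1=\frac{tx}{x+y}$$
*for some integers $x\ge1$ and $1\le y\le\min_Ew$. In particular, $|E|-1\ge t/(1+\min_Ew)$.*

*Proof.* Let $e=|E|$, so $2\le e\le t$. By Ramsey's theorem, there is $R\subseteq H$ of size $t+1-e$ such that all users of $R$ send the same number $x$ of messages in $S=E\cup R$. Put $y=w(S)-h(S)$.

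By minimality, $\xi(S-u)=0$ for $u\in E$. So (6) reads $(t+1-e)x=(e-1)y$, and (5) gives $y\le w(u)$ for $u\in E$. For $j\in R$, (5) gives $x+y=\xi(S-j)>0$. Hence $x$ and $y$ are both positive. ∎

Given two or three large null groups $H_i$, repeated use of Ramsey's theorem gives *homogeneous* subsets $Q_i\subseteq H_i$. By this we mean that $|Q_i|=t+1$, that $Q_i$ misses the other groups, and that on their union $\alpha(T)$ depends only on the numbers $|T\cap Q_i|$.

**Lemma 5.** *Let $(Q_1,Q_2)$ be homogeneous, and let $f(a)$ be the value of $\alpha$ on labels in $Q_1\cup Q_2$ with $a$ users in $Q_2$. Then*
$$f(a)=\min\{ya,\ x(t-a)\},$$
*where $x,y$ are positive integers, $\min\{x,y\}=1$, and $m=tx/(x+y)$ is an integer. If $t$ is even, then $x=y=1$. If $t$ is odd, then $x\ne y$.*

*Proof.* Consider a multicast group in $Q_1\cup Q_2$ with $b$ users in $Q_2$, where $1\le b\le t$. Its users in $Q_1$ each send $x$ messages and its users in $Q_2$ each send $y$, for some $x,y$. By (1), $f$ agrees with $x(t-a)+ya$ at $a=b-1$ and $a=b$. Since $h<t$, we have $xy=0$.

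Also $f(0)=f(t)=0$ and $f(1)>0$. So $f$ consists of alternating rising pieces $y_ia$ and falling pieces $x_i(t-a)$, beginning with a rising piece and ending with a falling one.

Adjacent pieces with coefficients $x,y$ meet at the integer $tx/(x+y)$. There $f=txy/(x+y)<t$, so $\min\{x,y\}=1$. The meeting points increase, so the $y_i$ strictly decrease and the $x_i$ strictly increase.

If there were four pieces, we would have $y_1,x_2\ge2$, and hence $x_1=y_2=1$. The second meeting point would be $t/2$, so $t$ would be even. At the first meeting point we would have $f\ge2t/3$, contrary to (10). Thus there are two pieces. The last two assertions follow from (10) and the integrality of $m$. ∎

In Lemma 5, $w_{H_1}=y$ on $Q_2$ and $w_{H_2}=x$ on $Q_1$.

### B. There Are Exactly Two Large Null Groups

Suppose there are three, with homogeneous subsets $Q_1,Q_2,Q_3$. Let $w_{ij}$ be the value of $w_{H_i}$ on $Q_j$.

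*Even $t$.* All $w_{ij}$ equal 1. By Lemma 4, any set of at most $t/2$ users from the other two subsets is tight for $H_i$. Form $S$ from $t/2$ users of $Q_1$, $t/2$ of $Q_2$ and one of $Q_3$. Every label in $S$ has $\alpha=t/2$. So $h(S)=(t+1)/2$, which is not an integer.

*Odd $t$.* For each pair $\{i,j\}$, exactly one of $w_{ij}$ and $w_{ji}$ equals 1. This defines a tournament on three vertices, and such a tournament has a vertex of out-degree one. So we may assume $w_{12}=y\ge2$ and $w_{13}=1$.

Put $m=t/(y+1)\le t/3$. Let $E$ consist of $m$ users of $Q_2$ and $m$ users of $Q_3$, and apply Lemma 4 to $H_1$. A minimal non-tight set inside $Q_2$ has more than $m$ users. One that meets $Q_3$ has $tx/(x+1)+1$ users, where $x\ge2$ because $t$ is odd. This exceeds $2t/3$.

Hence $E$ is tight. Some label therefore has $\alpha=ym+m=t$, contrary to (10).

### C. Every User Belongs to One of Two Classes

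Let $H_1,H_2$ be the large null groups, with weight functions $w_1,w_2$. Take a homogeneous pair with parameters $x,y,m$. Choose $E_1\subseteq Q_1$ of size $t-m$. By Lemma 5, it is tight for $H_2$. So every $m$-set $E\subseteq H_2$ satisfies
$$\alpha(E_1\cup E)=x(t-m)=ym.$$
By Lemma 2, $w_1(E)\ge ym$. Taking $m-1$ users of $E$ from $Q_2$ shows that $y=\min_{H_2}w_1$. Symmetrically, $x=\min_{H_1}w_2$. In particular, $x$ and $y$ do not depend on the homogeneous pair. Define
$$N_1=\{u\in H_1:w_2(u)=x\},\qquad N_2=\{u\in H_2:w_1(u)=y\}.$$

The same identity shows that every $m$-subset of $N_2$ is tight for $H_1$. Symmetrically, every $(t-m)$-subset of $N_1$ is tight for $H_2$. Therefore
$$\alpha(T)=f(|T\cap N_2|)\qquad\text{for all }T\subseteq N_1\cup N_2.\tag{11}$$

Every homogeneous pair lies inside $(N_1,N_2)$, so $|H_i\setminus N_i|<n_1$. Thus only $O(1)$ users lie outside $N_1\cup N_2$, and $|N_i|\ge K/t-O(1)$ by Lemma 2. By symmetry, assume $x=1$, so that $m=t/(y+1)$.

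Suppose $v\notin N_1\cup N_2$. We show that its load is too large. For $0\le a\le t-1$, let $\phi(a)$ be the mean of $\alpha(R+v)$ over the $(t-1)$-sets $R\subseteq N_1\cup N_2$ with $a$ users in $N_2$. By (11), the corresponding profile is $f(a)$ for a user of $N_1$, and $f(a+1)$ for a user of $N_2$.

Put $\omega=w_1(v)$. Then
$$\phi(a)=ya+\omega\quad\text{for }a\le m-1,\text{ and also for }a=m\text{ if }\omega<y.\tag{12}$$
For $v\in H_1$, this follows from the tightness of the $m$-subsets of $N_2$. For $v\notin H_1$, it follows from Lemma 4. A minimal non-tight subset of $N_2+v$ has at least $m+1$ users, and at least $m+2$ if it contains $v$ and $\omega<y$.

Now let $m\le a\le t-1$, and let $T\subseteq N_1\cup N_2$ have $a$ users in $N_2$. In the group $T+v$, the users of $T$ send $\alpha(T)=t-a$ messages in total. So the $t-a$ users of $T\cap N_1$ send at most one message on average. Let $\bar h$ be the mean of $h(T+v)$ over such $T$. Then
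$$\phi(a)\ge\bar h-1\ge\phi(a-1)-1.\tag{13}$$

We also have $\phi(0)=w_1(v)$ and $\phi(t-1)=w_2(v)$. Combining (12) and (13) gives two cases.

- If $\omega<y$, then $\phi(a)\ge f(a)$ for all $a$. Equality at both $a=0$ and $a=t-1$ would put $v$ in $N_1$.
- If $\omega\ge y$, then $\phi(a)\ge f(a+1)$ for all $a$. Equality at both ends would put $v$ in $N_2$.

So $\phi$ dominates the profile of one class and exceeds it by at least 1 at an endpoint. Each endpoint accounts for $\Omega(K^{t-1})$ sets $R$. Only $O(K^{t-2})$ sets contain another exceptional user or the user being compared. The load of $v$ therefore exceeds that of a user in this class, contrary to (C2). Hence $N_1$ and $N_2$ partition $[K]$.

### D. The Memory Constraint

Put $n=y+1$, so that $t=nm$. Let $X=|N_1|-1$ and $Y=|N_2|-1$. The difference $f(a)-f(a+1)$ equals $-y$ for $a<m$, and 1 otherwise. Comparing the loads of one user from each class, (C2) becomes
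$$n\sum_{j<m}\binom X{t-1-j}\binom Yj=\binom{X+Y}{t-1}.\tag{14}$$

Conversely, every function $\min\{|T\cap N_1|,\,y|T\cap N_2|\}$ with $(y+1)\mid t$ satisfies (C1). Within any one multicast group it agrees with one of its two additive terms. So every solution of (14) gives a scheme, with $\alpha\le t-m$.

If $t$ is even, then $n=2$. The sum in (14) counts the $(t-1)$-sets with a majority in the first class. For fixed $X+Y$ and $X,Y\ge t$, this count strictly increases with $X$. Exchanging $X$ and $Y$ gives the complementary count. So (14) holds exactly when $X=Y$, which proves (c).

If $t=3$, then $(n,m)=(3,1)$, and (14) is the condition in (b). Part (a) follows from the next lemma, applied to each divisor $n\ge3$ of $t$. It is proved in Appendix B.

**Lemma 6.** *If $t=nm\ge5$ is odd and $n\ge3$, then (14) has finitely many solutions in nonnegative integers.*

This completes the proof of Theorem 2.

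## VII. Concluding Remarks

The second layer of subpacketization behaves in opposite ways at the two ends of the memory range. For fixed $K-t\ge5$ and many users, it costs a factor of at most four. For fixed $t$ and many users, some subfile needs at least $t/2$ packets, and only the two-group design attains this bound.

Three questions remain open:

1. Theorem 1 leaves a factor of two undecided in general for $t\equiv1,2,5,8,11\pmod{12}$.
2. Theorem 2 leaves the range $[2t/3,t]$ when $t$ is even and $K$ is odd.
3. Both theorems need large $K$, and the threshold from Siegel's theorem is ineffective. Examples 1 and 2 suggest looking for explicit schemes of moderate size.

## Appendix A: Proof of Lemma 3

A $k$-graph $G$ is *$\Gamma$-divisible* if, for $0\le i<k$, the degree of every $i$-set in $G$ is divisible by the gcd of the degrees of the $i$-sets in $\Gamma$.

**Fact 3** (special case of [9]; see also [10, Theorem 1.5]). Fix a $k$-graph $\Gamma$ and a constant $D$. For large $K$, every $\Gamma$-divisible $k$-graph on $K$ vertices with at most $D$ non-edges decomposes into copies of $\Gamma$.

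*A finite gadget.* We adapt the classical polynomial construction of orthogonal arrays [13]. Take any $k$-$(n,r,\lambda)$ design, with blocks $D_1,\dots,D_b$. Choose a prime $q>(2n)^{b+1}$ and put $a_i=(2n)^i$.

Let $\Gamma_{n,q}$ be the $k$-graph on $[n]\times\mathbb F_q$ whose edges are the $k$-sets with distinct first coordinates. For each $i$, and each polynomial of degree $k$ with leading coefficient $a_i$, take its graph over $D_i$ as a block.

By interpolation, each edge lies in exactly $\lambda$ blocks. Distinct blocks come from distinct polynomials, so they share at most $k$ points. This is (P1).

Suppose (P2) fails for a $(k+2)$-set $Z$. By (P1), the three blocks omit three different points of $Z$. Every pair of points of $Z$ lies in one of these blocks, so all first coordinates in $Z$ are distinct. Let $z_1,z_2,z_3$ be those of the omitted points.

Let $P$ be the polynomial of degree at most $k+1$ through $Z$, and let $\gamma$ be its coefficient of $z^{k+1}$. The polynomial of the $\ell$th block is $P(z)-\gamma\prod(z-z')$, where $z'$ runs over the first coordinates other than $z_\ell$. Its leading coefficient is thus $a_{i_\ell}=\beta-\gamma z_\ell$, with $\beta$ independent of $\ell$.

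If $\gamma=0$, the three blocks coincide. So $\gamma\ne0$, the $a_{i_\ell}$ are distinct, and
$$(z_2-z_3)a_{i_1}+(z_3-z_1)a_{i_2}+(z_1-z_2)a_{i_3}\equiv0\pmod q.$$
The left side is a nonzero integer, since the term with the largest $a_{i_\ell}$ outweighs the other two. Its absolute value is below $q$. This contradiction proves (P2).

*Assembly.* The nonzero $i$-degrees of $\Gamma_{n,q}$ equal $\binom{n-i}{k-i}q^{k-i}$. Let $g_i$ be their gcd over all admissible $(n,q)$. Some finite list of gadgets, independent of $K$, attains all the $g_i$. Let $\Gamma$ be its disjoint union.

By Fact 1, $n=K$ is admissible. Using two different primes $q$ shows that $g_i\mid\binom{K-i}{k-i}$. Since $g_0\mid\binom Kk$, we can delete boundedly many vertex-disjoint gadgets of the list from the complete $k$-graph so that the number of remaining edges is divisible by $|\Gamma|$. The remainder is $\Gamma$-divisible. By Fact 3, the complete $k$-graph therefore decomposes into gadgets.

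The blocks of all these gadgets form a $k$-$(K,r,\lambda)$ design. Two blocks with $k$ common points share an edge, so they belong to the same gadget. Any violation of (P1) or (P2) would thus occur within one gadget. ∎

## Appendix B: Proof of Lemma 6

We use Siegel's theorem [12] in the following form: an absolutely irreducible affine plane curve over $\mathbb Q$ with infinitely many integer points has at most two points at infinity.

Suppose (14) has infinitely many solutions. Then some $\mathbb Q$-irreducible component of this curve contains infinitely many of them. That component is absolutely irreducible, because distinct conjugate curves meet in finitely many points.

In the coordinate $v=(X+Y)/X$, the points at infinity of (14) are the roots of the monic polynomial
$$P(v)=v^{t-1}-n\sum_{j<m}\binom{t-1}j(v-1)^j.$$
The solutions on our component accumulate at a real root $v\ge1$. Its conjugates are also points at infinity of the component. By Siegel's theorem, $v$ has degree at most two over $\mathbb Q$.

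A nonzero number $v$ is a root of $P$ exactly when $I(1/v)=1/n$, where
$$I(\rho)=\sum_{j<m}\binom{t-1}j(1-\rho)^j\rho^{t-1-j}=C\int_0^\rho\zeta^{t-m-1}(1-\zeta)^{m-1}\,d\zeta,\qquad C>0.$$
The function $I$ is strictly increasing on $[0,1]$. Two estimates locate the root.

- We have $I(1/2)<1/n$. Cut $0,\dots,t-1$ into $n\ge3$ runs of length $m$. The first and last runs have equal binomial mass, and every other run has more.
- We have $I(1-1/n)\ge1/n$. When $t-1$ balls are thrown uniformly into $n$ boxes, some box receives fewer than $m$.

Thus $\rho=1/v$ lies in $(1/2,\,1-1/n]$. So $v$ is an algebraic integer in $(1,2)$, and it must be quadratic. Let $v'$ be its conjugate, which is real.

Let $p\ge3$ be a prime factor of $n$. Since $P(v)\equiv v^{t-1}\pmod p$, both $v+v'$ and $vv'$ are multiples of $p$. Monotonicity of $I$ gives $v'<1$. If $v'>0$, then $0<vv'<2$, which is impossible. Hence $v'<0$, and either $v+v'=0$ or $v+v'\le-3$.

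Put $z=-1/v'$. From $I(-z)=I(\rho)$ we get
$$\int_0^z u^{t-m-1}(1+u)^{m-1}\,du=\int_0^\rho\zeta^{t-m-1}(1-\zeta)^{m-1}\,d\zeta.\tag{15}$$

*Case $v+v'=0$.* Here $z=\rho$, so (15) forces $m=1$. Then $v^{t-1}=t$. Also $v^2=-vv'$ is a positive multiple of $p$ below 4, so $v^2=3$. Thus $3^{(t-1)/2}=t$, which fails for $t\ge5$.

*Case $v+v'\le-3$.* Here $z\le\rho/(1+3\rho)$. The substitution $u=\zeta/(1+3\zeta)$ bounds the left side of (15) by
$$\int_0^\rho\zeta^{t-m-1}(1+4\zeta)^{m-1}(1+3\zeta)^{-nm}\,d\zeta.$$
For $0<\zeta\le1-1/n$, we have
$$(1+3\zeta)^{n-2}(1-\zeta)\ge(1+n\zeta)(1-\zeta)\ge1\quad\text{and}\quad(1+3\zeta)^2\ge1+4\zeta.$$
Hence $(1+4\zeta)(1+3\zeta)^{-n}\le1-\zeta$. The integrand is therefore at most $\zeta^{t-m-1}(1-\zeta)^{m-1}(1+3\zeta)^{-n}$. So the left side of (15) is strictly smaller than the right side, a contradiction. ∎
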